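\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[nocompress]{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nbh}{\mathcal{N}}
\newcommand{\Id}{\boldsymbol{I}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\psct}{\text{-scat}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{Node Discriminability in Geometric Scattering\\ via a Single Wavelet}
\author{Claude}
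\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Shallow graph neural networks cannot tell apart two nodes whose surroundings
differ only far away. The main theorem of Wenkel, Min, Hirn, Perlmutter and Wolf
on hybrid scattering networks states that geometric scattering can, provided
that the differences do not cancel by coincidence. Their argument follows a
difference through a nonlinear cascade of wavelets by two nested inductions.
Here, we give a short proof that uses no cascade. An expansion over walks shows
that the diffused features of the two nodes differ at one time. The gap is a sum
of real exponentials, so it is also nonzero at some dyadic time, and the first
such time gives a single wavelet that discriminates the nodes. Two examples
complement the proof. One shows that a nondegeneracy convention of the original
paper is necessary. The other shows that the cascade chosen there can fail, so
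that the new proof also closes a gap.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{G}{raph} neural networks (GNNs) such as the graph convolutional
network~\cite{kipf} build node representations by averaging over neighbors. Many
rounds of averaging make all nodes look alike, which is known as
\emph{oversmoothing}~\cite{li}. Few rounds leave each node unaware of the
distant parts of the graph, which is known as
\emph{underreaching}~\cite{barcelo}.

The hybrid scattering networks of Wenkel et al.~\cite{wenkel} address both
problems by adding channels built from diffusion wavelets. Their theory concerns
two nodes with isomorphic $(K+L)$-step neighborhoods, and input features that
are determined by $K$-step neighborhoods. An $L$-layer aggregate-combine GNN
sees identical data around the two nodes and cannot discriminate
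them~\cite[Theorem~1]{wenkel}. The main result~\cite[Theorem~2]{wenkel} is that
some scattering filter can, if the neighborhoods contain a \emph{structural
difference} and exhibit \emph{no coincidental correspondence}.

Here, we prove this result with one wavelet and the identity as weight matrix.
The idea is to stop matching the reach of the filter to the distance $d$ of the
nearest difference. The hypothesis implies that $d$ steps of the lazy random
walk discriminate the nodes. Since this walk has no negative eigenvalues, every
sufficiently large number of steps does too. There is thus a first power of two
at which the nodes are discriminated, and the wavelet at that scale is the
filter we need. The nonlinearity is applied only once, at the very end.

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:background}
fixes notation. The theorem and its complete proof are in Sec.~\ref{sec:theory}.
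Sec.~\ref{sec:examples} contains the two examples, and
Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Mallat's scattering transform~\cite{mallat} was carried over to graphs
in~\cite{gama,gao,zou}. The version considered here uses diffusion
wavelets~\cite{coifman} and was adapted to node-level tasks in~\cite{min}, which
gives examples of its discriminative power on particular graphs.

The only earlier argument for the general theorem that we know of is the one
in~\cite{wenkel}. There, a first induction shows that each diffusion step moves
a structural difference one step closer to the node under study. A second
induction applies this twice to each wavelet in a cascade whose scales come from
the binary expansion of $d$. Both keep track of where the features differ and
where they agree. The second induction needs the absence of coincidental
correspondence for the intermediate signals of the cascade, although it is
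assumed only for the input. Example~\ref{ex:cascade} shows that this step can
fail.

Our tools are classical. Expanding matrix powers over walks is the usual way to
localize graph filters~\cite{hammond}, and the telescoping of diffusion wavelets
is well known (see, e.g.,~\cite{min}). The uniqueness of expansions in real
exponentials underlies the theory of heat kernel signatures~\cite{sun},
\cite[Lemma~3.2]{ovsjanikov}. Closest in spirit is the work of Kirgo et
al.~\cite{kirgo}, who use it to show that heat kernel wavelets, taken at all
continuous scales, separate the points of a generic manifold. Our
Lemma~\ref{lem:dyadic} may also be viewed as an elementary case of observability
under nonuniform sampling~\cite{fuster,wu}. What we add is the observation that
these tools make the cascade unnecessary.

\section{Geometric Scattering Background}\label{sec:background}

\subsection{Graph Signal Processing}

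Let $G=(V,E)$ be a finite undirected graph without loops or isolated nodes. As
in the theory of~\cite{wenkel}, edges have unit weight (see
Remark~\ref{rem:variants} for other weights). We write $\bW$ for the adjacency
matrix, $d_u$ for the degree of $u$, and $\bD$ for the diagonal matrix of
degrees. The neighbors of $u$ form the set $\nbh_u$, and the nodes at distance
at most $K$ from $u$ form the set $\nbh_{\underline{u}}^K$. The subgraph induced
by $S\subseteq V$ is $G(S)$. A \emph{node feature matrix} $\bX$ has one real row
$\bX[u]$ for each node $u$.

The \emph{lazy random walk} matrix is $\bP\coloneqq\frac12(\Id+\bW\bD^{-1})$.
Its nonzero entries are
\[
    \bP[u,u]=\frac12,\qquad \bP[u,w]=\frac{1}{2d_w}\quad (w\in\nbh_u).
\]
It is similar to the symmetric matrix $\frac12\bD^{-1/2}(\bD+\bW)\bD^{-1/2}$,
and $\bx^T(\bD+\bW)\bx=\sum_{\{u,w\}\in E}(\bx[u]+\bx[w])^2\geq0$. Hence $\bP$
is diagonalizable with nonnegative eigenvalues.

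\subsection{Geometric Scattering}

The \emph{diffusion wavelets} are
\begin{equation}\label{eq:wavelet}
    \bPsi_0\coloneqq\Id-\bP,\qquad
    \bPsi_k\coloneqq\bP^{2^{k-1}}-\bP^{2^k}\quad(k\geq1).
\end{equation}
Let $\sigma:\R\to\R$ act entrywise. A \emph{scattering configuration} consists
of a tuple $p=(k_1,\dots,k_m)\in\N_0^m$ and a weight matrix $\bTheta$. It
defines the filter
\begin{align*}
    F_{p\psct}(\bX)&\coloneqq\sigma\big(\bU_p(\bX\bTheta)\big),\\
    \bU_p&\coloneqq\bPsi_{k_m}\circ\sigma\circ\dots\circ\sigma\circ\bPsi_{k_1},
\end{align*}
whose receptive field has radius $|p|\coloneqq\sum_i2^{k_i}$. For $p=(k)$ and
$\bTheta=\Id$, the output is just $\sigma(\bPsi_k\bX)$. Given $\bX$, a filter
$F$ \emph{discriminates} $v$ and $v'$ if $F(\bX)[v]\neq F(\bX)[v']$.

\section{Theory of Node Discriminability}\label{sec:theory}

We first recall the notions from~\cite{wenkel} that enter the theorem.

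\begin{defn}[Intrinsic Node Features]
A nonzero node feature matrix $\bX$ is \emph{$K$-intrinsic} if $\bX[u]$ depends
only on the isomorphism class of $G(\nbh_{\underline{u}}^K)$.
\end{defn}

Fix $K,L\geq1$, a $K$-intrinsic matrix $\bX$, a node $v$, and a map
$\phi:V\to V$. We abbreviate $u'\coloneqq\phi(u)$ and $R\coloneqq K+L$, and we
assume that $\phi$ restricts to an isomorphism
\begin{equation}\label{eq:iso}
    G\big(\nbh_{\underline{v}}^{R}\big)\cong^\phi
    G\big(\nbh_{\underline{v'}}^{R}\big).
\end{equation}

\begin{defn}[Structural Difference]\label{def:diff}
There is a \emph{structural difference} at $u\in\nbh_{\underline{v}}^R$ if
$\bX[u]\neq\bX[u']$ or $d_u\neq d_{u'}$.\footnote{At boundary nodes, which lie
at distance $R$ from $v$, \cite{wenkel} also requires
$\bX[u]/d_u\neq\bX[u']/d_{u'}$. We do not need this assumption. If it is read
instead as narrowing the definition, our proof still applies: such a node can
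only be the last node of a walk in Eq.~\ref{eq:walks}, where it enters through
$\bX[u]/d_u$ alone.}
\end{defn}

The isomorphism in Eq.~\ref{eq:iso} preserves the distance to the center, and it
preserves the degree of each node at distance less than $R$. In particular, it
matches the $K$-step neighborhoods of $v$ and $v'$. Thus $\bX[v]=\bX[v']$, and
there is no structural difference at $v$.

\begin{notation}\label{not:paths}
Suppose that a structural difference exists. Let $d\in\{1,\dots,R\}$ be the
least distance from $v$ at which one occurs, and let $U_0$ be the set of nodes
at distance $d$ that have one. For $1\leq j\leq d$, let $U_j$ be the set of
nodes reached after $j$ steps along shortest paths from $U_0$ to $v$, so that
$U_d=\{v\}$. Put $\bY^j\coloneqq\bP^j\bX$. For $u\in U_0$, let
$\delta_u^0\coloneqq\bX[u]-\bX[u']$, and for $u\in U_j$ with $j\geq1$, let
\[
    \delta_u^j\coloneqq\frac12\sum_{w\in\nbh_u\cap U_{j-1}}
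    \left(\frac{\bY^{j-1}[w]}{d_w}-\frac{\bY^{j-1}[w']}{d_{w'}}\right).
\]
Finally, let $\Delta_j$ be the set of $u\in U_j$ that have a neighbor
$w\in U_{j-1}$ with $\delta_w^{j-1}\neq0$.
\end{notation}

\begin{defn}[No Coincidental Correspondence]
There is \emph{no coincidental correspondence} (no-cc) if every nonempty
$\Delta_j$, $1\leq j\leq d$, contains a node $u$ with $\delta_u^j\neq0$. We say
that no-cc holds \emph{vacuously} if $\delta_u^j=0$ for all $0\leq j\leq d$ and
all $u\in U_j$.
\end{defn}

\begin{thm}\label{thm:main}
Let $\phi$ satisfy Eq.~\ref{eq:iso}, and let $\bX$ be $K$-intrinsic. Suppose
that $\nbh_{\underline{v}}^{K+L}$ contains a structural difference and that
no-cc holds non-vacuously. Then there is a $k\in\N_0$ such that, for every
injective $\sigma$, the filter $F_{p\psct}$ with $p=(k)$ and $\bTheta=\Id$
discriminates $v$ and $\phi(v)$. In particular, this holds for every strictly
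monotonic $\sigma$.
\end{thm}

\begin{rem}\label{rem:convention}
This is \cite[Theorem~2]{wenkel} with the added conclusion that one wavelet
suffices. The word ``non-vacuously'' makes a convention of~\cite{wenkel}
explicit. That paper takes $\delta_u^0\neq0$ for all $u\in U_0$ to be part of
its notation (see the base case of its Lemma~1), which is more than we require.
The vacuous case can arise only if $d=R$ and all structural differences are
differences of degree alone. If it were admitted, the statement would be false,
as Example~\ref{ex:vacuous} shows.
\end{rem}

The proof rests on two lemmas. The first identifies $\delta_v^d$.

\begin{lem}\label{lem:walks}
In the setting of Notation~\ref{not:paths},
\[
    (\bP^d\bX)[v]-(\bP^d\bX)[v']=\delta_v^d.
\]
\end{lem}

\begin{proof}
By the definition of the matrix product,
\begin{equation}\label{eq:walks}
    (\bP^d\bX)[v]=\sum\bP[w_0,w_1]\cdots\bP[w_{d-1},w_d]\,\bX[w_d],
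\end{equation}
summed over the walks $v=w_0,\dots,w_d$ in which consecutive nodes are equal or
adjacent. Since $d\leq R$, the map $\phi$ takes these walks bijectively to the
walks from $v'$. A walk that meets a structural difference is a shortest path to
$U_0$, so it has $w_1\in U_{d-1}$. Therefore, each walk with
$w_1\notin U_{d-1}$ contributes the same term as its image, and the two cancel.
For $w\in U_{d-1}\subseteq\nbh_v$, the walks with $w_1=w$ contribute
$\bY^{d-1}[w]/(2d_w)$ in total, and their images contribute
$\bY^{d-1}[w']/(2d_{w'})$. Subtracting and summing over $w$ gives $\delta_v^d$.
\end{proof}

The second lemma passes from an arbitrary diffusion time to a wavelet. It holds
for any two nodes and any features.

\begin{lem}\label{lem:dyadic}
If $\bX[v]=\bX[v']$ and $\bP^d$ discriminates $v$ and $v'$ for some $d\geq1$,
then so does some $\bPsi_k$.
\end{lem}

\begin{proof}
Let $g(t)\coloneqq(\bP^t\bX)[v]-(\bP^t\bX)[v']$. Diagonalizing $\bP$ gives row
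vectors $c_\omega$ with
\[
    g(t)=\sum_{\omega}c_\omega\,\omega^t\qquad(t\geq1),
\]
where $\omega$ runs over the distinct positive eigenvalues. As $g(d)\neq0$,
there is a largest $\omega$ with $c_\omega\neq0$, and for it
$g(t)/\omega^t\to c_\omega$. Hence $g(t)\neq0$ for all large $t$. Let $k\geq0$
be least with $g(2^k)\neq0$. Since $g(0)=0$, Eq.~\ref{eq:wavelet} yields
\[
    (\bPsi_k\bX)[v]-(\bPsi_k\bX)[v']=-g(2^k)\neq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j$ be largest such that $\delta_w^j\neq0$ for some $w\in U_j$. If $j<d$,
then $w$ has a neighbor in $U_{j+1}$, so $\Delta_{j+1}\neq\emptyset$, and no-cc
contradicts the choice of $j$. Thus $\delta_v^d\neq0$. By Lemmas~\ref{lem:walks}
and~\ref{lem:dyadic}, $(\bPsi_k\bX)[v]\neq(\bPsi_k\bX)[v']$ for some $k$, and an
injective $\sigma$ keeps these rows distinct.
\end{proof}

\begin{rem}\label{rem:scale}
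The scale can be bounded. Suppose that $\bP$ has $M\leq|V|$ distinct positive
eigenvalues. A nonzero combination of $M$ distinct real exponentials has at most
$M-1$ real zeros (divide by one of them, differentiate, and induct using Rolle's
theorem). Applied to a nonzero coordinate of $g$, this shows that
$g(2^0),\dots,g(2^{M-1})$ do not all vanish, so $k\leq M-1$. If $d$ is a power
of two, then $2^k=d$, because walks of length $t<d$ meet no structural
difference and so $g(t)=0$. In general, the radius $2^k$ exceeds $d$.
Example~\ref{ex:cascade} shows that no choice of configuration can always avoid
this.
\end{rem}

\begin{rem}\label{rem:variants}
The proof applies to positive edge weights if $\phi$ preserves them and each
summand of $\delta_u^j$ carries the factor $\bW[u,w]$. Moreover, if a bias is
allowed, as in the band-pass channels of~\cite{wenkel}, then any nonconstant
$\sigma$ will do, including the absolute value and ReLU. Indeed, let $y\neq y'$
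be the entries at $v$ and $v'$ of a suitable column of $\bPsi_k\bX$, and let
$\sigma(s)\neq\sigma(s')$. Take $\bTheta=\theta\Id$ and the constant bias
$\beta$, where $\theta y+\beta=s$ and $\theta y'+\beta=s'$.
\end{rem}

The appendix derives, in the same way, the variant of the theorem in which a
unique shortest path replaces no-cc.

\section{Examples}\label{sec:examples}

Neither example is needed for the proof. The first shows that the convention in
Remark~\ref{rem:convention} cannot be dropped.

\begin{ex}[The Vacuous Case]\label{ex:vacuous}
Let $G$ be the tree with edges $\{c,v\}$, $\{c,a\}$, $\{c,b\}$ and $\{b,e\}$.
Take $K=L=1$ and $\bX\equiv1$. Let $\phi$ fix $c$ and $e$ and send
$v\mapsto a\mapsto b\mapsto v$. Then Eq.~\ref{eq:iso} holds, both sides being
the star on $\{c,v,a,b\}$. We have $U_0=\{a,b\}$ and $U_1=\{c\}$, and the
boundary requirement in the footnote to Definition~\ref{def:diff} is met at $a$
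and $b$. Clearly $\delta_a^0=\delta_b^0=0$. Also,
\[
    \delta_c^1=\tfrac12\big[(1-\tfrac12)+(\tfrac12-1)\big]=0,
\]
and $\delta_v^2=0$ because $c'=c$. So no-cc holds vacuously. However, exchanging
$v$ and $v'=a$ is an automorphism of $G$ that fixes $\bX$ and commutes with
$\bP$ and $\sigma$. No scattering filter discriminates these nodes.
\end{ex}

The argument in~\cite{wenkel} uses a configuration with $|p|=d$. In the second
example, all hypotheses hold, yet every configuration with $|p|\leq d$ fails.

\begin{ex}[Radius $d$ Is Not Enough]\label{ex:cascade}
Join three paths $(v,b_i,c_i,u_i)$, $i=1,2,3$, at their common end $v$. Add a
disjoint primed copy of this tree, and let $\phi$ send each node to its copy.
Attach leaves so that $u_1,u_2,u_3,u_1',u_2',u_3'$ have degrees $4,5,\dots,9$,
respectively, and define $\phi$ arbitrarily elsewhere. Put
\[
    \alpha=(3,5,8),\qquad\alpha'=(0,7,7).
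\]
These triples have different sums, but equal sums of squares ($98$) and of
fourth powers ($4802$). Let $\bX[u_i]=\alpha_id_{u_i}$ and
$\bX[u_i']=\alpha_i'd_{u_i'}$, and let $\bX$ vanish elsewhere. Then $\bX$ is a
function of the degree, so it is $1$-intrinsic. With $K=1$ and $L=2$,
Eq.~\ref{eq:iso} holds and $d=3$. The boundary requirement is met because
$\alpha_i\neq\alpha_i'$. Each $\delta_{u_i}^0$ is nonzero, and so are
\[
    \delta_{c_i}^1=\frac{\alpha_i-\alpha_i'}{2},\qquad
    \delta_{b_i}^2=\frac{\alpha_i-\alpha_i'}{8},\qquad
    \delta_v^3=\frac1{16}.
\]
Hence no-cc holds non-vacuously.

Now take the strictly increasing function $\sigma(s)=s|s|$. If $|p|<3$, then
$\bU_p\bX$ vanishes at $v$ and $v'$. For the three tuples with $|p|=3$,
following the values inward along each path gives
\begin{align*}
    (\bU_{(0,1)}\bX)[v]&=\textstyle\frac1{64}\sum_i\alpha_i^2,\\
    (\bU_{(1,0)}\bX)[v]&=\textstyle\frac1{256}\sum_i\alpha_i^2,\\
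    (\bU_{(0,0,0)}\bX)[v]&=\textstyle-\frac1{1024}\sum_i\alpha_i^4.
\end{align*}
The same formulas hold at $v'$ with $\alpha'$, so the outputs agree. No weight
matrix helps, since each column of $\bX\bTheta$ is a multiple of $\bX$ and
$\sigma(\theta s)=\sigma(\theta)\sigma(s)$. In particular, the tuple $p=(0,1)$
prescribed in~\cite{wenkel} does not discriminate $v$ and $v'$.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

We have shown that the discriminability theorem for hybrid scattering networks
follows from two properties of the lazy random walk: it is local, and its
spectrum is nonnegative. First-order scattering channels therefore already have
all the discriminative power that the theorem asserts. The bound on the scale in
Remark~\ref{rem:scale} depends on the whole graph, and we do not claim that it
is sharp. Finding the smallest scale that always suffices is a natural question
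for future work.

\appendices
\section{Unique Shortest Paths}

The following is \cite[Theorem~3]{wenkel}, again with one wavelet. The
inequality in its statement is automatic when $d<R$. When $d=R$, it is the
boundary requirement of~\cite{wenkel}.

\begin{thm}
In the setting of Notation~\ref{not:paths}, suppose that there is exactly one
shortest path $(u_0,\dots,u_d=v)$ from $U_0$ to $v$, and that
$\bX[u_0]/d_{u_0}\neq\bX[u_0']/d_{u_0'}$. Then the conclusion of
Theorem~\ref{thm:main} holds.
\end{thm}

\begin{proof}
Only one walk in Eq.~\ref{eq:walks} meets a structural difference, and every
other walk cancels against its image. Hence $(\bP^d\bX)[v]-(\bP^d\bX)[v']$
equals
\[
    \frac{1}{2^d\,d_{u_1}\cdots d_{u_{d-1}}}
    \left(\frac{\bX[u_0]}{d_{u_0}}-\frac{\bX[u_0']}{d_{u_0'}}\right)\neq0.
\]
Now apply Lemma~\ref{lem:dyadic} and the injectivity of $\sigma$.
\end{proof}

\end{document}
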